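# Exact Learning Rates of Least-Square Regression with ℓ¹-Regularizer for Sparse Regression Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the ℓ¹-regularized kernel scheme learns a finite combination of kernel functions from $m$ samples, when the parameter $\lambda\ge1/m$ is chosen in the best possible way. For the Gaussian kernel in dimension $n\ge5$, sparsity of the target is worth only a constant factor, and this factor is exactly $(1-4/n)^n$. For every Matérn kernel in these dimensions, the error exceeds $1/m$ by a power of $m$, whose exponent we compute. Both results follow from a theorem for general sets of centers in any dimension.

## 1 Introduction

This paper asks how much the ℓ¹-regularized kernel scheme gains when the regression function is itself sparse. We answer by matching upper and lower bounds.

Let $X=[0,1]^n$ and let $\rho$ be a probability measure on $X\times\mathbb R$ with regression function $f_\rho(x)=\mathbb E(y|x)$. We assume throughout that $|y|\le M$ almost surely, that $\mathrm{Var}(y|x)=\sigma^2>0$, and that the marginal $\rho_X$ has a density bounded above and below by positive constants. Errors are measured in the norm $\|\cdot\|_\rho$ of $L^2_{\rho_X}$.

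Given a kernel $K$, with $K_u=K(\cdot,u)$, and independent samples $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, the scheme is

$$f_{\mathbf z,\lambda}=\sum_{u\in U}\hat\alpha_uK_u,\qquad \hat\alpha\in\arg\min_\alpha\Big\{\frac1m\sum_{i=1}^m\Big(\sum_{u\in U}\alpha_uK_u(x_i)-y_i\Big)^2+\lambda\sum_{u\in U}|\alpha_u|\Big\},\tag{1.1}$$

where the set of centers is $U=\{x_1,\dots,x_m\}$.

The error analysis of (1.1) goes back to [2, 3]. It uses the space $\mathcal H_0$ of functions $\sum_jw_jK_{t_j}$ with $t_j\in X$ and $\sum_j|w_j|<\infty$. For $C^\infty$ kernels, the rate $m^{-1/2+\epsilon}$ is proved in [1]. Later work [4, 5, 6] raised the exponent, for very smooth kernels and a truncated output, to any value below $1$. These are upper bounds, and they do not distinguish a single function $K_t$ from other elements of $\mathcal H_0$. Yet the ℓ¹-regularizer is chosen for the sake of sparsity, so the following targets should be its best case.

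**Definition 1.** *The function $f_\rho$ is sparse if $f_\rho=\sum_{j=1}^kw_jK_{t_j}$, where $k\ge1$, all $w_j\ne0$, and the $t_j$ are distinct interior points of $X$.*

Such a target has finitely many parameters. In related models where the centers move freely, an ℓ¹ penalty attains the error $O(\log m/m)$ [8, 9]. For centers on a grid, upper bounds and properties of the support are studied in [10, 11, 12]. Lower bounds for the Lasso that hold for all $\lambda$ are known for specially constructed designs [13, 14]. We know of no earlier determination of the exact error of (1.1) for sparse targets and the following standard kernels.

**Definition 2.** *Fix a width $\varsigma>0$. The Gaussian kernel is $K(x,u)=\exp(-|x-u|^2/(2\varsigma^2))$. The Matérn kernel of order $\beta>n$ is $K(x,u)=G(x-u)$, where $\widehat G(\eta)$ is a positive multiple of $(1+\varsigma^2|\eta|^2)^{-\beta/2}$. In the latter case we put*

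$$\gamma=\beta-\frac n2,\qquad\gamma_1=\gamma+n-2-\frac n\gamma .$$

We state the result for sample centers first. Put

$$V_m=\frac{\sigma^2}{n!\,m}\Big(\frac{\log m}{2\log\log m}\Big)^n,\qquad\mathcal R_m=\inf_{\lambda\ge1/m}\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2 .$$

The infimum is taken for each sample separately. A lower bound on $\mathcal R_m$ therefore applies to every data driven choice of $\lambda\ge1/m$.

**Theorem 1.** *Let $n\ge5$ and $U=\{x_1,\dots,x_m\}$.*

(i) *Let $K$ be Gaussian. For every $f_\rho\in\mathcal H_0$, we have $\|f_{\mathbf z,1/m}-f_\rho\|_\rho^2/V_m\to1$ in probability. For every sparse $f_\rho$,*

$$\frac{\mathcal R_m}{V_m}\longrightarrow\Big(1-\frac4n\Big)^n\quad\text{in probability.}$$

(ii) *Let $K$ be a Matérn kernel and let $f_\rho$ be sparse. There is a constant $C$ such that, with probability tending to one,*

$$(\log m)^{-C}m^{-1+\theta}\le\mathcal R_m\le(\log m)^Cm^{-1+\theta},\qquad\theta=\frac{n-4}{2\gamma_1}.$$

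Thus the scheme learns a single Gaussian at the same rate as an arbitrary absolutely summable combination of Gaussians. For the Laplace kernel $e^{-|x-u|}$, where $\beta=n+1$, the loss in the exponent is $\theta=(n-4)(n+2)/(3n^2-4)$.

## 2 Main Result

From now on $U$ in (1.1) is any finite subset of $X$. It may depend on the inputs $\mathbf x=(x_i)$ and on independent auxiliary randomness, but not on the outputs. Our statements hold for every choice of minimizer. We write $L=\log m$, and "with high probability" means with probability tending to one.

**Definition 3.** *The centers have spacing $h=m^{-a}$ if, with high probability, every point of $X$ is within $H:=hL^2$ of $U$, and every $t_j$ is at distance at least $h_0:=h/L$ from $U$.*

Examples are $\lceil m^{an}\rceil$ independent points from $\rho_X$, and a randomly shifted grid of mesh $h$.

**Theorem 2.** *Let $n\ge1$, let $f_\rho$ be sparse, and let the centers have spacing $m^{-a}$ with $0<a<1/4$.*

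(i) *If $K$ is Gaussian, then $\mathcal R_m/V_m\to(1-4a)^n$ in probability. The choice $\lambda=m^{-1+2a}L^{-6}$ attains this limit.*

(ii) *If $K$ is a Matérn kernel and $a>1/(2\gamma)$, then with high probability*

$$L^{-C}m^{-1+\theta}\le\mathcal R_m\le L^Cm^{-1+\theta},\qquad\theta=\frac{n(1-4a)}{2\gamma_1}.$$

*The choice $\lambda=Lm^{-1/2-\gamma\theta/n}$ attains the upper bound.*

**Remark 1.** The loss does not come from a lack of approximation power. In both cases we construct a function in the span of $\{K_u\}_{u\in U}$ with squared error $o(1/m)$ and coefficient sum at most $\sum_j|w_j|+o(1)$. The scheme does not select it.

**Remark 2.** For $0<\lambda<1/m$ we prove the lower bounds only for the mean square error at the sample points; see Propositions 5 and 7(v).

Constants $c,C>0$ may depend on $n,K,\rho,a$, and $m$ is always large. All events and all terms $o(\cdot)$ are uniform in $\lambda$.

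We identify coefficient vectors with signed measures. For a measure $\nu$ on $X$, let $\|\nu\|$ be its total variation and let $K\nu=\int K_u\,d\nu(u)$. Set

$$\mu_\rho=\sum_jw_j\delta_{t_j},\qquad\hat\mu=\sum_u\hat\alpha_u\delta_u,\qquad\hat\nu=\hat\mu-\mu_\rho,\qquad e=K\hat\nu=f_{\mathbf z,\lambda}-f_\rho.$$

The *excess* of a measure $\mu$ is $E(\mu)=\|\mu\|-\|\mu_\rho\|$. We write $E=E(\hat\mu)$, with positive and negative parts $E_\pm$. Let $\xi_i=y_i-f_\rho(x_i)$. Functions are paired with vectors through their values at the $x_i$, using $\langle v,v'\rangle_m=\frac1m\sum_iv_iv_i'$ and the corresponding norm $\|\cdot\|_m$.

The optimality conditions take the place of the usual error decomposition.

**Proposition 1.** *For every $\lambda>0$ we have $\|\hat\mu\|\le M^2/\lambda$, $\|e\|_m\le3M$, and*

$$|\langle\xi-e,K_u\rangle_m|\le\tfrac\lambda2\quad(u\in U),\qquad\langle\xi-e,K_u\rangle_m=\tfrac\lambda2\,\mathrm{sgn}\,\hat\alpha_u\quad(\hat\alpha_u\ne0).\tag{2.1}$$

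*If $\mu'$ is a measure on $U$ and $e'=K(\mu'-\mu_\rho)$, then*

$$2\|e\|_m^2+\lambda E\le\lambda E(\mu')+2\langle\xi,e-e'\rangle_m+2\|e\|_m\|e'\|_m.\tag{2.2}$$

*Suppose that $\|\nu\|\le\Gamma\|K\nu\|_m$ for all $\nu$ supported on distinct points $u_1,\dots,u_N\in U$. Then the orthogonal projection $\Pi$ of $\mathbb R^m$ onto the span of the $K_{u_i}$ has rank $N$, and*

$$\|e\|_m\ge\|\Pi\xi\|_m-\lambda\Gamma/2.\tag{2.3}$$

*Proof.* Comparison with $\alpha=0$ gives the first two bounds, and (2.1) is the subgradient condition. It implies $\lambda(\|\hat\mu\|-\|\mu'\|)\le2\langle\xi-e,e-e'\rangle_m$, which gives (2.2). It also implies $\|\Pi(\xi-e)\|_m\le\lambda\Gamma/2$, which gives (2.3). □

**Lemma 1.** *Condition on $\mathbf x$ and $U$.*

(i) *For an orthogonal projection $\Pi$ of rank $N$, the variable $m\|\Pi\xi\|_m^2$ has mean $\sigma^2N$ and variance at most $CN$.*

(ii) *Let $v_u\in\mathbb R^m$, $u\in X$, satisfy $\|v_u\|_m\le B$ and $\|v_u-v_{u'}\|_m\le Bm^{C}|u-u'|^{c}$. With probability at least $1-m^{-2}$, we have $\sup_u|\langle\xi,v_u\rangle_m|\le C'B\sqrt{L/m}$.*

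*Proof.* The $\xi_i$ are independent, centered and bounded by $2M$. Hence $\xi^T\Pi\xi$ has mean $\sigma^2\operatorname{tr}\Pi$ and variance at most $C\sum_{i,l}\Pi_{il}^2=CN$. For (ii), apply Hoeffding's inequality on a net of polynomial size on which every $v_u$ is approximated within $B/m$. □

## 3 Estimates for the Regularizer

In this section we estimate the excess needed to imitate $\mu_\rho$ by a measure on $U$. Up to logarithms, imitation at scale $r$ costs $h^2/r^2$. We work on the event in Definition 3.

Fix $r_0>0$ such that the cubes of side $4r_0$ centered at the $t_j$ are disjoint and lie in $X$. With $\kappa$ denoting a multi-index, define for $0<r\le1$

$$[\nu]_r=\sup\Big\{\Big|\int g\,d\nu\Big|:\ \max_{|\kappa|\le2}r^{|\kappa|}\|\partial^\kappa g\|_{C(X)}\le1\Big\}.$$

Then $[\nu]_1\le[\nu]_r\le\|\nu\|$. Fix a smooth function $0\le\psi\le1$, supported in the open unit ball, with $\psi(v)=1$ for $|v|\le1/2$. Writing $v_j=(u-t_j)/r$, put

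$$T_r(\nu)=\sum_{j=1}^k\sum_{|\kappa|\le2}\Big|\int v_j^\kappa\,\psi(v_j)\,d\nu(u)\Big|.$$

The lower estimate uses the splitting into near and far mass that is familiar from super-resolution [7, 8].

**Proposition 2.** *If $0<r\le r_0$, $\mu$ is a measure on $U$ and $\nu=\mu-\mu_\rho$, then*

$$c\big([\nu]_r+\min\{1,h_0^2/r^2\}\big)\le E(\mu)+2T_r(\nu).\tag{3.1}$$

*Proof.* Write $\mu=\sum\alpha_u\delta_u$ and let $\phi=\sum_j\mathrm{sgn}(w_j)\psi(v_j)(1-|v_j|^2)$. Since $\int\phi\,d\mu_\rho=\|\mu_\rho\|$,

$$B:=\sum_u|\alpha_u|\big(1-\mathrm{sgn}(\alpha_u)\phi(u)\big)=E(\mu)-\int\phi\,d\nu\le E(\mu)+T_r(\nu).$$

Let $U_j$ consist of the centers with $|v_j|\le1/2$ and $\alpha_uw_j>0$. The bracket equals $|v_j|^2$ on $U_j$, and it is at least $1/4$ off $\bigcup_jU_j$. Therefore

$$\sum_j\sum_{u\in U_j}|\alpha_u||v_j|^2+\frac14\sum_{u\notin\bigcup U_j}|\alpha_u|\le B.$$

The terms of $T_r$ with $|\kappa|\le1$ now give

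$$\Big|\sum_{u\in U_j}\alpha_u-w_j\Big|+\Big|\sum_{u\in U_j}\alpha_uv_j\Big|\le C(B+T_r(\nu)).$$

Taylor's formula at each $t_j$ and these two bounds yield $[\nu]_r\le C(B+T_r(\nu))$.

If $\sum_{U_1}|\alpha_u|\ge|w_1|/2$, the first bound gives $B\ge|w_1|h_0^2/(2r^2)$. Otherwise the second gives $B+T_r(\nu)\ge c$. This proves (3.1). □

Let $\mathcal P_d$ be the polynomials of total degree at most $d$, where $d\ge1$. We use the following classical facts for $p\in\mathcal P_d$ and a cube $Q$ of side $2R$. They follow from the one-variable inequalities in [18, Chapter 4].

- First partial derivatives are at most $d^2R^{-1}\|p\|_{C(Q)}$ on $Q$ (Markov). Consequently $\|p\|_{C(X)}\le Cd^n\|p\|_\rho$.
- Second derivatives are at most $Cd^2R^{-2}\|p\|_{C(Q)}$ on the concentric cube of side $R$ (Bernstein).
- The monomial coefficients of $p$ have absolute sum at most $C^d\|p\|_{C(X)}$.

Let $Q\subset X$ and $Hd^2\le c_0R$, with $c_0$ small. Every point of $Q$ is within $(1+\sqrt n)H$ of $U\cap Q$, so Markov's inequality gives

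$$\|p\|_{C(Q)}\le2\max_{U\cap Q}|p|,\qquad p\in\mathcal P_d.\tag{3.2}$$

This is the norming set argument of [15, 16]. We apply it to the remainder left after a convex combination of centers.

**Proposition 3.** *Let $R\le r_0$ and $Hd^2\le c_0R$, and let $Q_j$ be the cube of side $2R$ centered at $t_j$. There is a measure $\mu'=\mu_\rho+\sum_jw_j\zeta_j$ on $U$, not depending on the outputs, with $E(\mu')\le C(Hd/R)^2$. Each $\zeta_j$ is supported in $Q_j$, annihilates $\mathcal P_d$, and satisfies $\|\zeta_j\|\le C$ and*

$$\Big|\int g\,d\zeta_j\Big|\le C(Hd/R)^2\max_{|\kappa|\le2}R^{|\kappa|}\|\partial^\kappa g\|_{C(Q_j)}.\tag{3.3}$$

*Proof.* For each unit vector $v$ there is a center $u$ within $H$ of $t_j+2Hv$. It satisfies $|u-t_j|\le3H$ and $v\cdot(u-t_j)>0$. By separation, $t_j$ is the barycenter of a probability measure $\pi_j$ on the centers within $3H$ of $t_j$. Thus $|\int g\,d(\pi_j-\delta_{t_j})|$ is at most $CH^2$ times the largest second derivative of $g$ on that ball.

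By Bernstein's inequality and (3.2), this is at most $C(Hd/R)^2\max_{U\cap Q_j}|g|$ for $g\in\mathcal P_d$. The Hahn–Banach theorem gives a measure $\tau_j$ on $U\cap Q_j$ that agrees with $\pi_j-\delta_{t_j}$ on $\mathcal P_d$ and has $\|\tau_j\|\le C(Hd/R)^2$. Take $\zeta_j=\pi_j-\tau_j-\delta_{t_j}$. □

## 4 Error Bounds for the Gaussian Kernel

Let $D=\log m/\log\log m$, $d_*=\lceil10D\rceil$ and $\omega(x)=e^{-|x|^2/(2\varsigma^2)}$. Then

$$K(x,u)=\omega(x)\omega(u)e^{x\cdot u/\varsigma^2}.\tag{4.1}$$

If $d=sD+O(1)$ with $s>0$ fixed, we have

$$d!=m^{s+o(1)},\qquad C^d=m^{o(1)},\qquad\frac{\sigma^2\dim\mathcal P_d}m=(1+o(1))(2s)^nV_m.\tag{4.2}$$

**Proposition 4.** *With high probability, the following hold for all measures $\nu$, all $d\le d_*$ and all $p\in\mathcal P_d$:*

$$\|K\nu\|_\rho=(1+o(1))\|K\nu\|_m+O(m^{-3}\|\nu\|),\tag{4.3}$$

$$\|K\nu\|_{C^{2k}(X)}\le m^{o(1)}\big(\|K\nu\|_m+m^{-3}\|\nu\|\big),\tag{4.4}$$

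$$|\langle\xi,K\nu\rangle_m|\le m^{-1/2+o(1)}\|K\nu\|_m+Cm^{-3}\|\nu\|,\tag{4.5}$$

$$\Big|\int p\,\omega\,d\nu\Big|\le d!\,m^{o(1)}\|p\|_{C(X)}\big(\|K\nu\|_m+m^{-3}\|\nu\|\big).\tag{4.6}$$

*Proof.* For $u\in X$, both $K_u(z)$ and $e^{z\cdot u/\varsigma^2}$ are entire and bounded by $e^{C(1+|z|^2)}$. By Cauchy's estimate, their homogeneous parts of degree $l$ are at most $C^ll^{-l/2}$ on a fixed complex neighborhood of $X$. So they differ from their Taylor polynomials of degree $d_*$ by at most $m^{-3}$ in $C^{2k}(X)$. In particular, $K\nu$ is within $m^{-3}\|\nu\|$ of $\mathcal P_{d_*}$ in that norm.

An $L^2_{\rho_X}$-orthonormal basis of $\mathcal P_{d_*}$ has at most $L^C$ elements, each bounded by $L^C$. The squared Frobenius distance of its empirical Gram matrix from the identity therefore has mean at most $L^C/m$. Hence, with high probability, $\|p\|_m=(1+o(1))\|p\|_\rho$ on $\mathcal P_{d_*}$. This proves (4.3). Markov's inequality gives (4.4), and Lemma 1(i) for the projection onto $\mathcal P_{d_*}$ gives (4.5).

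By (4.1), the Taylor coefficient of $K\nu/\omega$ at $x^\kappa$ is $\varsigma^{-2|\kappa|}(\kappa!)^{-1}\int u^\kappa\omega\,d\nu$. The Taylor polynomial of degree $d_*$ has $\|\cdot\|_\rho$-norm at most $C(\|K\nu\|_m+m^{-3}\|\nu\|)$. Its coefficients are at most $C^{d_*}=m^{o(1)}$ times this quantity. Expanding $p$ in monomials and using $\kappa!\le d!$ proves (4.6). □

For $\lambda\ge1/m$ we have $\|\hat\nu\|\le Cm$, so the remainder $m^{-3}\|\hat\nu\|$ is $O(m^{-2})$.

We first show that a small parameter makes the scheme fit noise.

**Proposition 5.** *Let $f_\rho\in\mathcal H_0$, $0<s\le1/2$ and $\epsilon>0$. With high probability, every $0<\lambda\le m^{-1/2-s-\epsilon}$ satisfies*

$$\|e\|_m^2\ge(1-o(1))(2s)^nV_m.$$

*Proof.* Let $d=\lfloor sD\rfloor$ and $N=\dim\mathcal P_d$. Choose $u_1,\dots,u_N\in U$ maximizing the absolute Vandermonde determinant for $\mathcal P_d$. The maximum is nonzero by (3.2) with $Q=X$. The Lagrange polynomials of these points are bounded by $1$ on $U$, hence by $2$ on $X$.

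Let $\nu$ be supported on the $u_i$. Applying (4.6) to each Lagrange polynomial and summing gives

$$\|\nu\|\le m^{s+o(1)}(\|K\nu\|_m+m^{-3}\|\nu\|).$$

Thus (2.3) holds with $\Gamma=m^{s+o(1)}$, and $\lambda\Gamma=o(m^{-1/2})$. Lemma 1(i) and (4.2) finish the proof. □

Next, an accurate solution requires a small parameter. We use a nonnegative polynomial vanishing at the $t_j$, a classical device in moment problems (see [17]). The key step is to multiply the optimality condition by it.

**Proposition 6.** *Let $f_\rho$ be sparse. With high probability, every $\lambda\ge1/m$ with $\|e\|_\rho^2\le V_m$ satisfies $\lambda\le m^{-1+2a+o(1)}$.*

*Proof.* Let $S(u)=\prod_j|u-t_j|^2$. Then $S\mu_\rho=0$, and $S\ge ch_0^2$ on $U$. For each coordinate $l$,

$$(x^{(l)}+\varsigma^2\partial_l)K_u(x)=u^{(l)}K_u(x).$$

Hence $K(S\hat\mu)=K(S\hat\nu)=\mathcal Le$, where $\mathcal L=S(x+\varsigma^2\nabla)$ is a fixed differential operator of order $2k$. Multiply the equality in (2.1) by $S(u)\hat\alpha_u$ and sum over $u$. This gives

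$$\frac\lambda2\sum_uS(u)|\hat\alpha_u|=\langle\xi-e,\mathcal Le\rangle_m.\tag{4.7}$$

By (4.3) and (4.4), both $\|e\|_m$ and $\|\mathcal Le\|_m$ are at most $m^{-1/2+o(1)}$. By (4.5) with $\nu=S\hat\mu$, the right side of (4.7) is at most $m^{-1+o(1)}$.

On the other hand, $\|\hat\mu\|\ge\|f_{\mathbf z,\lambda}\|_\rho\ge\|f_\rho\|_\rho/2$. The last quantity is positive because distinct Gaussian translates are linearly independent. So the left side of (4.7) is at least $c\lambda h_0^2$, and the claim follows. □

*Proof of Theorem 2(i).* Put $s=1/2-2a$ and fix $0<\epsilon<s/2$. By Proposition 6, every $\lambda\ge1/m$ has either $\|e\|_\rho^2>V_m$ or $\lambda\le m^{-1/2-s+\epsilon}$. In the second case, apply Proposition 5 with $s-2\epsilon$ in place of $s$, and then (4.3). We obtain

$$\mathcal R_m\ge(1-o(1))(2s-4\epsilon)^nV_m.$$

For the upper bound take $\lambda=m^{-1/2-s}L^{-6}$ and $d=\lceil(s+\epsilon)D\rceil$. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $\omega\mathcal P_d$. Then $I-\Pi$ removes the terms of degree at most $d$ in the exponential series in (4.1). The remaining tail and its $u$-derivatives up to order three are at most $C^d/d!=m^{-s-\epsilon+o(1)}$. By Lemma 1(ii), the function $u\mapsto\langle\xi,(I-\Pi)K_u\rangle_m$ has $C^2$-norm $o(\lambda)$. Therefore

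$$\langle\xi,e\rangle_m\le\|\Pi\xi\|_m\|e\|_m+o(\lambda)[\hat\nu]_1.\tag{4.8}$$

The finitely many test functions in $T_{r_0}$ can be approximated in $C^2(X)$, to any fixed accuracy, by functions $p\omega$ with $p$ of fixed degree. Choose the accuracy so that the resulting multiple of $[\hat\nu]_{r_0}$ is absorbed by the left side of (3.1). Then (4.6) gives

$$c[\hat\nu]_1\le E+m^{o(1)}(\|e\|_m+m^{-2}).\tag{4.9}$$

Take $\mu'$ from Proposition 3 with $R=r_0$ and degree $d_*$. The Taylor approximation in Proposition 4 gives $\|e'\|_{C(X)}\le Cm^{-3}$. Also $\lambda E(\mu')\le C\lambda H^2d_*^2=o(1/m)$. Insert these bounds, (4.8) and (4.9) into (2.2). Since $\lambda m^{o(1)}=o(m^{-1/2})$, we get

$$\|e\|_m^2\le\big(\|\Pi\xi\|_m+o(m^{-1/2})\big)\|e\|_m+o(1/m).$$

Lemma 1(i), (4.2) and (4.3) yield $\|e\|_\rho^2\le(1+o(1))(2s+2\epsilon)^nV_m$ with high probability. As $\epsilon$ is arbitrary and $2s=1-4a$, the proof is complete. □

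## 5 Error Bounds for Matérn Kernels

Here $1/(2\gamma)<a<1/4$, so $\gamma>2$. Also $\gamma>n/2$. Fix $b=m^{-b_0}$ with $1/(2\gamma)<b_0<\min\{a,1/n\}$. Then $H/b$, $b^\gamma\sqrt m$ and $1/(mb^n)$ all decay like powers of $m$. For a scale $r$, put

$$\Delta_r=m^{-1/2}r^{-n/2},\qquad\lambda_r=m^{-1/2}r^\gamma.$$

The kernel enters through the following estimates, which are proved in the appendix.

**Proposition 7.** *There is a constant $r_1\in(0,r_0]$ such that the following hold with high probability.*

(i) *For every $\nu$, each of $\|K\nu\|_m$ and $\|K\nu\|_\rho$ is at most $C$ times the other plus $Cb^\gamma\|\nu\|$.*

(ii) *For every $\nu$ and $b\le r\le1$,*

$$|\langle\xi,K\nu\rangle_m|\le C\sqrt L\,\big(\Delta_r\|K\nu\|_\rho+\lambda_r[\nu]_r+\lambda_b\|\nu\|\big).$$

(iii) *For every $\lambda>0$ and $0<r\le r_1$,*

$$c\big([\hat\nu]_r+\min\{1,h_0^2/r^2\}\big)\le E+Cr^{-\gamma}\|e\|_\rho.$$

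(iv) *For $b\le R\le r_0$ there is a measure $\mu'$ on $U$ with $E(\mu')\le CH^2/R^2$ and*

$$\|e'\|_m+\|e'\|_\rho\le C(H^2R^{\gamma-2}+b^\gamma),\qquad|\langle\xi,e'\rangle_m|\le C\sqrt{L/m}\,\|e'\|_m.$$

(v) *If $m^{-1/(2\gamma)}\le r\le L^{-2}$ and $0<\lambda\le\lambda_r$, then $\|e\|_m\ge c\Delta_r$.*

We work on this event. One inequality will serve for both the upper and the lower bound.

**Lemma 2.** *If $b\le r\le r_1$, $b\le R\le r_0$ and $\lambda\ge L\lambda_r$, then*

$$\begin{aligned}2\|e\|_m^2+\tfrac\lambda2E_+\le{}&\lambda E_-+CL\Delta_r\|e\|_\rho+C\lambda H^2/R^2\\&+C\big(\|e\|_m+Lm^{-1/2}\big)\big(H^2R^{\gamma-2}+m^{-1/2}\big).\end{aligned}\tag{5.1}$$

*Moreover, $E_-\le C\min\{1,\|e\|_\rho\}$.*

*Proof.* By (iii), $\lambda_r[\hat\nu]_r\le C\lambda_rE_++Cm^{-1/2}\|e\|_\rho$. Also $\|\hat\nu\|\le C+E_+$, $\lambda_b\le\lambda_r$ and $\sqrt L\,\lambda_b=o(1/m)$. Hence (ii) gives

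$$2\langle\xi,e\rangle_m\le CL\Delta_r\|e\|_\rho+\tfrac\lambda2E_++1/m.$$

Insert this and (iv) into (2.2) to get (5.1). The last claim follows from $E\ge-\|\mu_\rho\|$ and from (iii) at the scale $r_1$. □

*Proof of Theorem 2(ii).* To a scale $r$ we attach the finer scale $R=r^{1+n/(2\gamma)}$ and write $\Delta=\Delta_r$. Then

$$\lambda_r=\Delta R^\gamma,\qquad h^2R^{\gamma-2}=(m^{\theta/n}r)^{\gamma_1}\Delta.\tag{5.2}$$

If $m^{-\theta/n}\le r\le1$, then $h^2R^{\gamma-2}\ge m^{-1/2}$. Since $h\le m^{-1/(2\gamma)}$, it follows that $r\ge R\ge m^{-1/(2\gamma)}$. So $\lambda_r\ge1/m$, and $b/R$ decays like a power of $m$.

*Upper bound.* Take $r=m^{-\theta/n}$ and $\lambda=L\lambda_r$. By (5.2), we have $H^2R^{\gamma-2}=L^4\Delta$, $\lambda H^2/R^2=L^5\Delta^2$ and $\lambda\le L\Delta$. Lemma 2 gives

$$\|e\|_m^2+\lambda E_+\le CL^8\Delta(\|e\|_\rho+\Delta).\tag{5.3}$$

In particular,

$$b^\gamma E_+\le CL^7(b/R)^\gamma(\|e\|_\rho+\Delta)=o(\|e\|_\rho+\Delta).$$

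Proposition 7(i) now gives $\|e\|_\rho\le C\|e\|_m+C\Delta$. With (5.3) this yields $\|e\|_\rho\le CL^8\Delta$, where $\Delta^2=m^{-1+\theta}$.

*Lower bound for large $\lambda$.* Now take $r=m^{-\theta/n}L^{4\gamma/\gamma_1}$, so that

$$h^2R^{\gamma-2}=L^{4\gamma}\Delta,\qquad A:=H^2R^{\gamma-2}=L^{4+4\gamma}\Delta.$$

Suppose that $\lambda\ge L\lambda_r$ and $\|e\|_\rho\le\Delta$. We claim that

$$E\le CH^2/R^2=CL^4h^2/R^2.\tag{5.4}$$

We may assume $E>0$. Proposition 7(i) gives $\|e\|_m\le C\Delta+Cb^\gamma E$. Since $A\ge\Delta\ge m^{-1/2}$, inequality (5.1) becomes

$$\tfrac\lambda2E\le C\lambda H^2/R^2+C(L\Delta+b^\gamma E)A.$$

Here $b^\gamma A/\lambda\le L^C(b/R)^\gamma\to0$ and $L\Delta A/\lambda\le AR^{-\gamma}=H^2/R^2$. This proves (5.4).

Apply Proposition 7(iii) at the scale $R/L^4$, which exceeds $h_0$. It gives

$$cL^6\frac{h^2}{R^2}\le E+CL^{4\gamma}R^{-\gamma}\Delta\le C(L^4+1)\frac{h^2}{R^2}.$$

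This is impossible for large $m$. Hence $\|e\|_\rho>\Delta$ for all $\lambda\ge L\lambda_r$.

*Lower bound for small $\lambda$.* Keep the same $r$ and let $1/m\le\lambda<L\lambda_r$. Write $\lambda=\lambda_s$, so that $m^{-1/(2\gamma)}\le s\le Lr$. By Proposition 7(v), $\|e\|_m\ge c\Delta_s$, which exceeds $m^{-1/2}$ by a power of $m$.

Suppose that $\|e\|_\rho\le L^{-n-1}\Delta_s$. Apply Lemma 2 with $s/L$ and $b$ in place of $r$ and $R$. Since $\Delta_{s/L}=L^{n/2}\Delta_s$ and $H^2b^{\gamma-2}\le m^{-1/2}$, we find

$$2\|e\|_m^2+\tfrac\lambda2E_+\le C\lambda+o(\|e\|_m^2).$$

So $E_+\le C$ and $\|\hat\nu\|\le C$. But then Proposition 7(i) gives $\|e\|_m=o(\Delta_s)$, a contradiction. Hence $\|e\|_\rho>L^{-n-1}\Delta_s\ge L^{-C}\Delta$.

The two lower bounds together give $\mathcal R_m\ge L^{-C}m^{-1+\theta}$. □

It remains to deduce the result stated in the introduction.

*Proof of Theorem 1.* Let $h=m^{-1/n}$. Partition $X$ into at most $Cm$ cubes of diameter between $H/2$ and $H$. Each contains no sample with probability at most $\exp(-cL^{2n})$. The probability that some sample lies within $h_0$ of one of $t_1,\dots,t_k$ is at most $CL^{-n}$. So the samples have spacing $m^{-1/n}$. For $n\ge5$ we have $1/n<1/4$, and for a Matérn kernel also $1/n>1/(2\gamma)$. Theorem 2 gives both statements about $\mathcal R_m$.

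Finally, let $K$ be Gaussian, $f_\rho=K\mu_\rho\in\mathcal H_0$ and $\lambda=1/m$. Proposition 5 uses only the covering condition in Definition 3. Applying it with $s$ arbitrarily close to $1/2$, together with (4.3), gives the lower bound.

For the upper bound, (3.2) and the Hahn–Banach theorem give a measure $\mu'$ on $U$ that agrees with $\mu_\rho$ on $\mathcal P_{d_*}$ and has $\|\mu'\|\le2\|\mu_\rho\|$. Thus $\|e'\|_{C(X)}\le Cm^{-3}$. The proof of (4.8) applies with $s=1/2$, and $[\hat\nu]_1\le\|\hat\mu\|+\|\mu_\rho\|$. So (2.2) yields

$$\|e\|_m^2\le\|\Pi\xi\|_m\|e\|_m+C/m.$$

Hence, for each $\epsilon>0$, we have $\|e\|_\rho^2\le(1+o(1))(1+2\epsilon)^nV_m$ with high probability. □

## 6 Appendix

This appendix contains the proof of Proposition 7. We use two standard facts about Fourier multipliers [19, Chapter VI, §4]. Put $W_r(x)=(1+|x|/r)^{-n-1}$.

- Since $\widehat G$ is a symbol of order $-\beta$, a smooth dyadic partition in frequency gives $G=\sum_{l\ge0}G_l$ with $|\partial^\kappa G_l|\le C_\kappa2^{-l(\beta-n-|\kappa|)}W_{2^{-l}}$ for every $\kappa$.
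- Since $1/\widehat G$ is a symbol of order $\beta$, its inverse Fourier transform is smooth away from the origin and rapidly decreasing at infinity.

*Proof of Proposition 7.* Rounding scales, including $b$, to powers of two changes only constants. We therefore consider dyadic scales, of which there are $O(L)$ in $[b,1]$.

Fix an integer $q>\beta+1$ and let $G^r=\sum_{2^{-l}\ge r}G_l$. We have $W_{2^{-l}}\le W_r$ when $2^{-l}<r$, and $W_{2^{-l}}\le(2^lr)^{-n-1}W_r$ otherwise. Summing geometric series gives

$$|G-G^r|\le Cr^{\beta-n}W_r,\qquad|\partial^\kappa G^r|\le Cr^{\beta-n-|\kappa|}W_r\quad(q\le|\kappa|\le q+2).\tag{6.1}$$

Let $P_r$ be the $L^2_{\rho_X}$-orthogonal projection onto piecewise polynomials of degree less than $q$ on the dyadic cubes of side $r$. On each cube $Q$ we have $|P_rf|\le C\sup_Q|f|$.

On a cube of side $b$, an orthonormal polynomial basis is bounded by $Cb^{-n/2}$. Apply Bernstein's probability inequality to the entries of its empirical Gram matrix. With probability at least $1-Cb^{-n}e^{-cmb^n}$, we obtain

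$$\tfrac12\|p\|_\rho\le\|p\|_m\le2\|p\|_\rho\quad\text{for all $p$ in the range of }P_b.\tag{6.2}$$

Assume (6.2), and put $\|f\|_\circ^2=\|f\|_\rho^2+\|f\|_m^2$. For $r\ge b$ we have $\|P_rf\|_\circ\le C\|f\|_\rho$. Applying (6.2) to indicators of cubes shows that $W_r(\cdot-u)$ has integral at most $Cr^n$, both for $\rho_X$ and for the empirical measure. Using $\gamma>2$, we conclude that for $b\le r\le1$, $|\kappa|\le2$ and $u\in X$,

$$\|(G-G^b)(\cdot-u)\|_\circ\le Cb^\gamma,\qquad\|\partial^\kappa(G^b-G^r)(\cdot-u)\|_\circ\le Cr^{\gamma-|\kappa|}.\tag{6.3}$$

Taylor's formula on each cube and (6.1) bound $|(I-P_r)\partial^\kappa G^r(\cdot-u)|$ by $Cr^{\beta-n-|\kappa|}W_r(\cdot-u)$. Together with (6.1) and (6.3), this gives

$$\|(I-P_r)\partial^\kappa G^b(\cdot-u)\|_\circ\le Cr^{\gamma-|\kappa|},\qquad|(I-P_b)K_u|\le Cb^{\beta-n}W_b(\cdot-u).\tag{6.4}$$

(i) By (6.4), $\|(I-P_b)K\nu\|_\circ\le Cb^\gamma\|\nu\|$. Now apply (6.2) to $P_bK\nu$.

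(ii) Write

$$K\nu=P_rK\nu+(I-P_r)(G^b*\nu)+(I-P_r)((G-G^b)*\nu),$$

and pair each term with $\xi$. Lemma 1(ii), applied to each of the $O(r^{-n})$ elements of an orthonormal basis of the range of $P_r$, bounds the first pairing by $C\sqrt L\,\Delta_r\|K\nu\|_\rho$.

The second pairing is $\int g\,d\nu$, where $g(u)=\langle\xi,(I-P_r)G^b(\cdot-u)\rangle_m$. By (6.4) and Lemma 1(ii), $r^{|\kappa|}|\partial^\kappa g|\le C\sqrt L\,\lambda_r$ for $|\kappa|\le2$. So this pairing is at most $C\sqrt L\,\lambda_r[\nu]_r$.

In the same way, (6.3) bounds the third pairing by $C\sqrt L\,\lambda_b\|\nu\|$. The continuity required in Lemma 1(ii) holds because $G$ is Hölder continuous and the derivatives of $G^b$ are bounded by powers of $m$. The lemma is used $O(m)$ times, so all the bounds hold together with high probability.

(iii) Let $\chi$ be one of the functions $v^\kappa\psi(v)$ with $|\kappa|\le2$. Consider $\phi=\sum_i\alpha_i\chi((\cdot-u_i)/r)$, where the balls $B(u_i,r)$ are disjoint and lie in $\bigcup_jB(t_j,r_0)$. Write $|\alpha|$ for the Euclidean norm, and define $g$ by $G*g=\phi$. Interpolation between Sobolev norms of integer order gives

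$$\|g\|_{L^2(\mathbb R^n)}\le C\|\phi\|_{H^\beta}\le Cr^{-\gamma}|\alpha|.$$

The support of $\phi$ is at distance at least $r_0$ from $\mathbb R^n\setminus X$. The second multiplier fact and Young's inequality therefore give

$$\|g\|_{L^2(\mathbb R^n\setminus X)}\le C\|\phi\|_{L^2}\le Cr^{n/2}|\alpha|.$$

Since $\gamma>2$, the derivatives of $G$ up to order two lie in $L^2(\mathbb R^n)$. By duality, $\|G*\nu\|_{L^2(\mathbb R^n)}\le C[\nu]_1$. Splitting $\int\phi\,d\nu=\int g\,(G*\nu)\,dx$ over $X$ and its complement, we obtain

$$\Big|\int\phi\,d\nu\Big|\le C|\alpha|\big(r^{-\gamma}\|K\nu\|_\rho+r^{n/2}[\nu]_1\big).\tag{6.5}$$

In particular, $T_r(\nu)\le Cr^{-\gamma}\|K\nu\|_\rho+Cr^{n/2}[\nu]_r$. For $r$ below a small constant $r_1$, the last term is absorbed in (3.1).

(iv) Use Proposition 3 with $d=q$, and split $G=G^R+(G^b-G^R)+(G-G^b)$. Since $\zeta_j$ annihilates $\mathcal P_q$, we may subtract from $u\mapsto G^R(x-u)$ its Taylor polynomial of degree $q-1$ at $t_j$. Then (3.3) and (6.1) give

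$$|(G^R*\zeta_j)(x)|\le C(H/R)^2R^{\beta-n}W_R(x-t_j).$$

So $\|G^R*\zeta_j\|_\circ\le CH^2R^{\gamma-2}$. The second part satisfies the same bound, by (3.3), (6.3) and pairing with unit vectors. The third part has norm at most $Cb^\gamma$, because $\|\zeta_j\|\le C$. The bound on $\langle\xi,e'\rangle_m$ is Lemma 1(ii) for a single vector.

(v) Let $s$ be dyadic with $bL\le s\le1/L$, and let $N=\lfloor c_1s^{-n}\rfloor$ for a small constant $c_1$. Since $H\le s$, there are centers $u_1,\dots,u_N$ in $B(t_1,r_0/2)$ at mutual distances at least $2s$. For $\nu=\sum\alpha_i\delta_{u_i}$, inequality (6.5) with $\chi=\psi$ gives

$$|\alpha|\le Cs^{-\gamma}\|K\nu\|_\rho+Cs^{n/2}\sqrt N\,|\alpha|.$$

If $c_1$ is small, this implies $\|K\nu\|_\rho\ge cs^\gamma|\alpha|$.

By separation, $\sum_iW_b(x-u_i)\le C$. So (6.4) and the Cauchy–Schwarz inequality give

$$|(I-P_b)K\nu|^2\le Cb^{2\beta-2n}\sum_i\alpha_i^2W_b(\cdot-u_i).$$

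Hence $\|(I-P_b)K\nu\|_\circ\le Cb^\gamma|\alpha|$. By (6.2) and $s\ge bL$, we get $\|K\nu\|_m\ge cs^\gamma|\alpha|$. Thus (2.3) holds with $\Gamma=C\sqrt Ns^{-\gamma}$.

By Lemma 1(i), $\|\Pi\xi\|_m\ge\frac\sigma2\sqrt{N/m}$ except with probability $Cs^n$. These probabilities sum to $O(L^{-n})$ over the dyadic scales. So with high probability, for all such $s$ and all $\lambda>0$,

$$\|e\|_m\ge\sqrt{N/m}\,\big(\sigma/2-C\lambda/\lambda_s\big).$$

Given $r$ and $\lambda\le\lambda_r$, choose $s\in[C_1r,2C_1r]$ with a constant $C_1$ so large that the bracket is at least $\sigma/4$. This gives $\|e\|_m\ge c\Delta_r$. □
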